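# Minimax-Optimal Adaptive Experimentation for Entire Survival Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) showed that an adaptive trial with censored outcomes can estimate the survival effect at a fixed horizon with the variance of the A-optimal allocation. Survival trials, however, report whole curves with simultaneous bands. We determine the best accuracy that any adaptive trial can reach for the whole curve, and we attain it. First, we prove a local minimax bound that holds for all designs, all estimators and general symmetric losses. Second, we prove a finite-sample Gaussian approximation in the supremum norm whose error does not depend on the number of time points. Third, we show that one interim update of the allocation attains the minimax bound and gives the asymptotically narrowest simultaneous band of any prescribed shape. The width of this band is log-convex in the allocation policy, so the update is a convex program. With $m$ time points, A-optimal allocation can need a factor of order $\sqrt m$ more patients for the same width. The results cover any fixed number of arms and need no survival overlap.

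## 1 Introduction

Adaptive experiments use early outcomes to decide how later patients are randomized. For right-censored outcomes, Wang et al. [1] derived the policy that minimizes the sum of the asymptotic variances over time (A-optimality), and proposed the Adaptive Survival Estimator (ASE). Their main result, Theorem 6.3, concerns two arms and a fixed time grid. It states that ASE is asymptotically normal at each horizon, with the efficient variance of the limiting policy, when both hazards are learned at rate $o_p(r^{-1/4})$.

> **Motivating example.** A cancer trial compares several therapies with a control and records survival daily for five years. The curves may cross, so the investigators plan a band that covers all contrasts on all days. They need a guarantee that holds jointly at about 1,800 time points, and an allocation that makes the band narrow.

Existing theory has two **shortcomings** here.

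① *Allocation.* The width of a band depends on the full covariance matrix. ⇒ Minimizing the trace need not make it small, and a bound for a fixed policy does not say what other adaptive designs could achieve.

② *Estimation.* A limit theorem at one horizon does not control a supremum over a fine grid. ⇒ Refitting the nuisances in every round can in fact destroy root-$R$ accuracy for the curve (Remark 5.1).

**In this paper,** we resolve both points. Our **contributions** are:

1. A local minimax bound for the vector of all survival curves, over all designs and estimators (Theorem 4.1).
2. A description of the optimal allocation: weighted Neyman rules suffice for every criterion, and band width is log-convex in the policy (Propositions 4.2 and 4.3).
3. A procedure with a grid-free Gaussian approximation (Theorem 6.1) that attains the minimax bound (Theorem 6.2).

## 2 Related work

**Adaptive experimentation for efficient estimation:** Two-stage and sequential designs learn the Neyman allocation for a scalar effect [2, 3]. For vector targets, Li and Simchi-Levi [4] minimize the trace with several arms and logarithmically many batches. Zhang and van der Laan [5] minimize a prespecified weighted trace. Other classical matrix criteria appear in batch designs [6] and parametric sequential designs [7]. ⇒ *These results concern targets of fixed dimension and do not optimize a simultaneous band.*

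**Lower bounds for adaptive designs:** Armstrong [8] proves a local minimax bound over all designs for a scalar target. Li and Simchi-Levi [4] bound the covariance matrix of locally unbiased estimators. ⇒ *Neither bounds the supremum-norm risk, or the band width, of an arbitrary estimator of a curve.* Our proof builds on the classical Gaussian-prior argument for locally quadratic likelihoods [9].

**Design for confidence regions:** In Gaussian regression, earlier criteria include the coverage of balls [10], a tube-volume approximation to the critical value of a band [11], and Gaussian width [12]. ⇒ *We use the exact Gaussian quantile for an arbitrary symmetric convex region.*

**Semiparametric survival analysis:** The influence function and its doubly robust remainder are known [13, 14]. Westling et al. [15] give uniform inference for i.i.d. data. ⇒ *There the assignment mechanism is fixed.*

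**Research gap:** To our knowledge, the minimax accuracy of adaptive experiments for a whole survival curve has not been determined for general losses or for bands.

## 3 Problem setup

**Setting.** There are $K\ge2$ arms $a\in\{0,\dots,K-1\}$ and a time grid $\mathcal T=\{0,\dots,m\}$. Patients $r=1,\dots,R$ carry i.i.d. copies of $(X,(T(a),C(a))_a)\sim P$. Event times $T(a)$ and censoring times $C(a)$ lie in $\{0,\dots,m+1\}$. After assigning $A$, we observe $\tilde T=\min\{T(A),C(A)\}$ and $\Delta=\mathbf 1\{T(A)\le C(A)\}$. The data of the first $r$ patients are denoted by $\mathcal H_r$.

A *policy* $\pi$ maps $x$ to a probability vector $(\pi_a(x))_a$. The class $\Pi$ contains all policies that are bounded away from zero. A *design* is any rule that chooses $A_r$ from $X_1,\dots,X_R$, $\mathcal H_{r-1}$ and an independent random seed. This includes response-adaptive, stratified and deterministic rules.

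**Key definitions.** Conditionally on $X=x$ and for arm $a$, let $\lambda_i$ be the event hazard and let $G_i=P(C(a)>i\mid x)$. Put
$$S_{i,t}=\prod_{j=i+1}^t(1-\lambda_j),\qquad S_t=S_{-1,t},$$
where empty products equal one. We usually omit the arguments $(x,a)$.

**Estimand.** The target is $\theta=(\theta_{a,t})_{a,t}$ with $\theta_{a,t}=E\,S_t(X,a)$. The effect curve of [1] is $\tau_t=\theta_{1,t}-\theta_{0,t}$.

**Identifiability.** The following is assumed throughout.

**Assumption 3.1.** For each arm, $T(a)\perp C(a)\mid X$, and $G_{m-1}\ge g$ for a known $g>0$.

Hazards may equal one. Every fit $\hat\eta=(\hat\lambda,\hat G)$ of $\eta=(\lambda,G)$ is taken to satisfy $\hat\lambda_i\in[0,1]$ and $1=\hat G_{-1}\ge\dots\ge\hat G_{m-1}\ge g$.

**Efficient influence function.** As in [1, 13], define
$$U_t(\eta)=-\sum_{i\le t}\frac{S_{i,t}}{G_{i-1}}\big\{\mathbf 1(\tilde T=i,\Delta=1)-\mathbf 1(\tilde T\ge i)\lambda_i\big\},\qquad \phi_{a,t}(\pi,\eta)=S_t(X,a)+\frac{\mathbf 1(A=a)}{\pi_a(X)}U_t(\eta).$$
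The summands of $U_t$ are martingale differences. Hence $\phi(\pi,\eta)$ has mean $\theta$ and covariance
$$\Sigma(\pi)=B+\sum_aE\frac{\Sigma_a(X)}{\pi_a(X)},\qquad \Sigma_a(x)_{(a,s),(a,t)}=S_t\sum_{i\le s}\frac{S_{i,s}\lambda_i}{G_{i-1}}\quad(s\le t).\tag{1}$$
Here $B$ is the covariance of $(S_t(X,a))_{a,t}$, and $\Sigma_a(x)$ vanishes outside the block of arm $a$. Its entries lie in $[0,1/g]$, because $\sum_{i\le s}S_{i,s}\lambda_i=1-S_s$. We also use (1) for positive weights $\pi_a$ that do not sum to one.

**Asymptotics.** As $R\to\infty$, the constants $K$, $g$ and a confidence level $p\in(0,1)$ stay fixed. The grid size $m$, the covariate space, the law $P$ and the criterion may all change arbitrarily with $R$. The symbol $\lesssim$ hides constants that depend only on $K,g,p$.

## 4 Minimax bound and optimal treatment allocation

Write $Z_\Sigma\sim\mathcal N(0,\Sigma)$. Let $\nu$ be a seminorm with $\nu\le\|\cdot\|_\infty$. Let $\ell$ be a $[0,1]$-valued loss that is even, has convex sublevel sets, and is 1-Lipschitz for $\|\cdot\|_\infty$. A *criterion* $\Phi$ is one of the following:

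- **Risk:** $\Phi(\Sigma)=E\,\ell(Z_\Sigma)$.
- **Root mean square:** $\Phi(\Sigma)=\{E\,\nu(Z_\Sigma)^2\}^{1/2}$.
- **Band width:** $\Phi(\Sigma)=q_p(\Sigma)$, the $p$-quantile of $\nu(Z_\Sigma)$.

For example, $\nu(z)=\frac12\max_{a,t}|z_{a,t}-z_{0,t}|$ gives a band for all contrasts with the control. A-optimality is the root mean square criterion with $\nu(z)^2=\sum_t(z_{1,t}-z_{0,t})^2/\{4(m+1)\}$. Set
$$\Phi^\star=\inf_{\pi\in\Pi}\Phi(\Sigma(\pi)).$$

**Minimax bound.** Let $\mathcal Q_R(M)$ contain the laws $Q$ satisfying Assumption 3.1 that have the same censoring distributions as $P$, and for which the law of $X$ and each law of $T(a)$ given $X$ have density ratios to $P$ within $1\pm M/\sqrt R$. Write $e_Q=\sqrt R(\hat\theta-\theta(Q))$ for the scaled error of an estimator $\hat\theta$.

**Theorem 4.1 (Lower bound for all designs).** *For every sequence of designs and estimators, the following hold.*

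*(a) For a risk criterion,*
$$\lim_{M\to\infty}\liminf_{R\to\infty}\Big\{\sup_{Q\in\mathcal Q_R(M)}E_Q\,\ell(e_Q)-\Phi^\star\Big\}\ge0.$$

*(b) For a root mean square criterion, the same holds with $\min\{\nu^2,M\}$ in place of $\ell$ and $(\Phi^\star)^2$ in place of $\Phi^\star$.*

*(c) For a band width criterion and every $\zeta>0$, there is an $M$ such that*
$$\limsup_{R\to\infty}\inf_{Q\in\mathcal Q_R(M)}Q\{\nu(e_Q)\le\Phi^\star-\zeta\}<p.$$

*Proof.* See Appendix B.1.

The estimator need not be regular or unbiased. The assignment probabilities need not converge or be positive.

**Optimal treatment allocation.** For $W\succeq0$, write $\langle W,\Sigma\rangle=\operatorname{tr}(W\Sigma)$ and define the weighted Neyman rule
$$\pi^W_a(x)=\frac{\sqrt{1+\langle W,\Sigma_a(x)\rangle}}{\sum_b\sqrt{1+\langle W,\Sigma_b(x)\rangle}}.\tag{2}$$
The next result is a quantitative form of the classical link between admissible designs and linear criteria [16].

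**Proposition 4.2 (Weighted Neyman rules suffice).** *Let $\pi\ge1/k$ be a policy and let $\gamma>0$. The concave function*
$$\Psi(W)=E\Big(\sum_a\sqrt{1+\langle W,\Sigma_a(X)\rangle}\Big)^2-\langle W,\Sigma(\pi)-B\rangle-\frac\gamma2\|W\|_F^2$$
*has a maximizer over $W\succeq0$. It satisfies $\|W\|_F\le\sqrt{2Kk/\gamma}$ and*
$$\Sigma(\pi^W)\preceq\Sigma(\pi)+\sqrt{2Kk\gamma}\,I.$$
*The same holds if all matrices are restricted to a subset of the coordinates.*

*Proof.* See Appendix B.2.

**Proposition 4.3 (Band-optimal allocation).** *The map $\pi\mapsto q_p(\Sigma(\pi))$ is log-convex on $\Pi$. Suppose that $\nu\not\equiv0$ and that $\Sigma=\Sigma(\pi)$ is nonsingular, and put*
$$W_\pi=\Sigma^{-1}\big\{\Sigma-E[Z_\Sigma Z_\Sigma^\top\mid\nu(Z_\Sigma)\le q_p(\Sigma)]\big\}\Sigma^{-1}.$$
*Then $\pi\in\Pi$ minimizes the band width if and only if, for almost every $x$, the ratio $\langle W_\pi,\Sigma_a(x)\rangle/\pi_a(x)^2$ is the same for all arms.*

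*Proof.* See Appendix B.3.

**Interpretation:** The unclipped policy of [1] is the limit of (2) along $W=cI$ as $c\to\infty$. It weights all horizons equally. The matrix $W_\pi$ instead weights the directions in which estimation errors leave the band.

> **Illustrative example.** Take two arms without covariates or censoring, and let $\nu(z)=\frac12\max_t|z_{1,t}-z_{0,t}|$. Arm 0 has hazard $1/2$ at all times. Arm 1 has hazard $1/2$ at time 0 and zero afterwards.
>
> Then $\operatorname{tr}\Sigma_0\le2/3$ and $\operatorname{tr}\Sigma_1=(m+1)/4$. The unclipped A-optimal policy $\pi^A$, which ASE targets, has $1/\pi^A_0\ge\sqrt{3(m+1)/8}$. The variance at time 0 alone gives $q_p(\Sigma(\pi^A))^2\gtrsim\sqrt m$. In contrast, $\Phi^\star\lesssim1$ by Lemma A.3.
>
> ⇒ *A-optimal allocation needs a factor $\gtrsim\sqrt m$ more patients for the same width.* Here it is even worse than uniform randomization, which never loses more than a factor $K$.

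## 5 The Minimax Adaptive Survival Estimator (MASE)

The inputs are a criterion $\Phi$, a nuisance learner, an even burn-in length $R_0$, and an integer $k\ge2K^2$.

### 5.1 Adaptive treatment allocation policy

Randomize the first $R_0$ patients uniformly. Then carry out three steps.

1. **Fit and coarsen.** Fit $\tilde\eta$ on the first $R_0/2$ patients. Let $\tilde F(t)$ be the fraction of them with an observed event by time $t$. Group the times by the value of $\lfloor k^3\tilde F(t)\rfloor$, and keep the first time of each group. This leaves $d\le K(k^3+1)$ coordinates. A superscript $c$ denotes restriction to them. For a $d\times d$ covariance $\Gamma$, let $\Gamma^\uparrow$ be the covariance of $Z_\Gamma$ extended as a constant over each group.

2. **Optimize.** Let $\tilde\Sigma(\pi)$ be the $d\times d$ version of (1), computed with $\tilde\eta$ and the empirical law of the other $R_0/2$ covariates. Among policies $\pi\ge1/k$ on these covariates, let $\tilde\pi$ minimize $\Phi(\tilde\Sigma(\pi)^\uparrow)$ to within $1/k$. Put $\hat\Phi=\Phi(\tilde\Sigma(\tilde\pi)^\uparrow)$.

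3. **Extend to new patients.** Apply Proposition 4.2 to the fitted model, with $\pi=\tilde\pi$ and $\gamma=k^{-2}$, to obtain $\hat W$. Form $\pi^{\hat W}$ from the fitted matrices. Assign all remaining patients by $\hat\pi=[\pi^{\hat W}]_k$.

**Truncation:** The map $[\cdot]_k$ adds $1/k$ to every entry of a probability vector and subtracts $K/k$ from a largest entry.

For band width, Steps 2 and 3 are finite-dimensional convex programs. No assignment uses an outcome observed after the burn-in.

### 5.2 Estimation with doubling epochs

Epoch $e\ge0$ consists of the rounds $2^eR_0<r\le\min\{2^{e+1}R_0,R\}$, and has size $n_e$. Fit $\hat\eta_e$ on $\mathcal H_{2^eR_0}$. With $n=R-R_0$ and $\pi_r$ the policy used in round $r$, define
$$\hat\theta=\frac1n\sum_e\ \sum_{r\in\text{epoch }e}\phi_r(\pi_r,\hat\eta_e),\tag{3}$$
where $\phi_r$ is $\phi$ evaluated on patient $r$. MASE is (3) with $\pi_r=\hat\pi$.

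**Remark 5.1 (Why refits are restricted).** Take two arms, $\pi_r\equiv1/2$, no covariates or censoring, $S_t\equiv1/2$, and $2^n$ time points. Suppose that round $r$ uses the correct $G$ and $\hat S_t=\frac12+n^{-1/3}\mathbf 1(t<s_r)$. All hazard errors are $O(n^{-1/3})$. The pseudo-outcome of arm 1 differs from its oracle value by $n^{-1/3}(1-2A_r)\mathbf 1(t<s_r)$.

Choose $s_r$ by bisection, keeping the lower half when $A_r=0$ and the upper half otherwise. The last remaining time has $\mathbf 1(t<s_r)=1-A_r$ for all $r$. The estimator is off by about $n^{-1/3}/2$ at that time. This is the familiar construction showing that thresholds cannot be learned online [17].

## 6 Theoretical guarantees

We measure a fit by a first-order error and by the usual doubly robust cross term (cf. [15]):
$$\varepsilon(\hat\eta)=\sum_aE_X\Big[\max_t|\hat S_t-S_t|+\sum_iS_{i-1}\lambda_i|\hat G_{i-1}-G_{i-1}|\Big],$$
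$$\beta(\hat\eta)=\max_{a,t}\Big|E_X\sum_{i\le t}S_{i-1}\hat S_{i,t}(\lambda_i-\hat\lambda_i)\Big(1-\frac{G_{i-1}}{\hat G_{i-1}}\Big)\Big|.$$
Their aggregates are $\bar\varepsilon=\sum_e\sqrt{n_e/n}\,\varepsilon(\hat\eta_e)$ and $\bar\beta=n^{-1/2}\sum_en_e\beta(\hat\eta_e)$.

### 6.1 Gaussian approximation for the whole curve

Let $d_{\rm BL}$ be the largest difference between two laws in the expectation of a $[0,1]$-valued function that is 1-Lipschitz for $\|\cdot\|_\infty$. Let $\|\cdot\|_{\max}$ be the largest absolute entry of a matrix.

**Theorem 6.1 (Grid-free Gaussian approximation).** *Let $\pi_r\ge1/k$ be arbitrary policies determined by $\mathcal H_{r-1}$, and let $\pi\ge1/k$ be a policy determined by $\mathcal H_{R_0}$. Put*
$$\mathcal E=k\bar\varepsilon+\frac{k^2}{\sqrt n}+\Big\|\frac1n\sum_{r>R_0}\Sigma(\pi_r)-\Sigma(\pi)\Big\|_{\max}.$$
*Let $\mathcal L$ be the law of $\sqrt n(\hat\theta-\theta)$ given $\mathcal H_{R_0}$. For every $\delta\in(0,1]$,*
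$$E\,d_{\rm BL}\big(\mathcal L,\mathcal N(0,\Sigma(\pi))\big)\lesssim\min\big\{(m+1)\delta^{1/3},\ k\delta^{1/15}\big\}+P(\mathcal E>\delta)+E\min\{\bar\beta,1\}.$$
*The bound with $(m+1)\delta^{1/3}$ also holds for any schedule of refits on past data, with $\bar\varepsilon$ replaced by the average of $\varepsilon$ over rounds.*

*Proof.* See Appendix B.4.

**Theorem 6.3 of [1] as a special case:** Fix $m$ and take $K=2$ and $k=o(R^{1/4})$. The rate conditions of [1] give $\mathcal E=o_p(1)$ and $\bar\beta=o_p(1)$, so their limit theorem follows, jointly over horizons. Here we read their rates as holding for the sums over rounds, which is how their proof uses them.

Less is needed. On a fixed grid, $\beta$ is bounded by a constant times the product of the $L_2$ errors of $\hat\lambda$ and $\hat G$. Either fit may therefore converge more slowly than $r^{-1/4}$. The squared event-hazard error that [1] incurs under ties is absent because, as in [15], $G$ is fitted directly.

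### 6.2 Minimax optimality

**Theorem 6.2 (MASE attains the bound).** *Suppose that $k\to\infty$, that $\bar\beta=o_p(1)$, and that*
$$k^b\big\{R_0^{-1}+R_0/R+\varepsilon(\tilde\eta)+\bar\varepsilon\big\}=o_p(1)\quad\text{for every }b>0.\tag{4}$$
*Then, for every $M$ and uniformly over $Q\in\mathcal Q_R(M)$, MASE satisfies $\hat\Phi=\Phi^\star+o_p(1)$ and the following.*

*(a) For a risk criterion, $E_Q\,\ell(e_Q)=\Phi^\star+o(1)$.*

*(b) For a root mean square criterion, $E_Q\min\{\nu(e_Q)^2,M\}\le(\Phi^\star)^2+o(1)$.*

*(c) For a band width criterion and every $\zeta>0$, $\ Q\{\nu(e_Q)\le\hat\Phi+\zeta\}\ge p-o(1)$.*

*Proof.* See Appendix B.5.

Each part matches the corresponding part of Theorem 4.1. In particular, $\{\vartheta:\nu(\hat\theta-\vartheta)\le(\hat\Phi+\zeta)/\sqrt R\}$ is an asymptotically valid simultaneous band, and no design supports the radius $(\Phi^\star-\zeta)/\sqrt R$. The optimal policy need not be unique or bounded away from zero.

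Condition (4) holds with $R_0\asymp\sqrt R$ and $k\asymp\log R$ whenever $\varepsilon(\tilde\eta)+\bar\varepsilon$ decays at some polynomial rate. If the censoring law is known and used, then $\bar\beta=0$.

**Conclusion:** For whole survival curves, the best fixed policy is the exact first-order benchmark for all adaptive designs, and one interim update reaches it.

**Limitations:** We retain censoring overlap and a condition on the cross term. The exponent $1/15$ is not claimed to be sharp. Our results are theoretical, and we have not studied finite-sample tuning.

## Appendix A: Notation and auxiliary results

We use four published inequalities. Below, $\mathcal K$ is a closed, convex, origin-symmetric set.

- **Anderson's inequality** [18]. For all $x$, $P(Z_\Sigma+x\in\mathcal K)\le P(Z_\Sigma\in\mathcal K)$. Hence every criterion is nondecreasing for $\preceq$.
- **The (B)-theorem** [19]. The map $u\mapsto P(Z_I\in\operatorname{diag}(e^{u_1},\dots,e^{u_N})\mathcal K)$ is log-concave on $\mathbb R^N$.
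- **The S-inequality** [20]. If $P(Z_\Sigma\in\mathcal K)\ge P(|\mathcal N(0,1)|\le z)$, then $P(Z_\Sigma\in s\mathcal K)\ge P(|\mathcal N(0,1)|\le sz)$ for $s\ge1$. With $z_u$ the $u$-quantile of $|\mathcal N(0,1)|$, this gives
$$q_v(\Sigma)\le(z_v/z_u)\,q_u(\Sigma)\qquad(0<u\le v<1).\tag{5}$$
- **Rosenthal's inequality** [21, Theorem 2.12]. Martingale differences satisfy $E|\sum D_r|^4\lesssim E(\sum E[D_r^2\mid\mathcal F_{r-1}])^2+\sum ED_r^4$.

**Lemma A.1.** *Fix an arm and a fit $\hat\eta$. Let $Y_t(\hat\eta)=\hat S_t+U_t(\hat\eta)$, computed from $(X,T(a),C(a))$.*

*(a) $Y=Y^+-Y^-$, where $Y^\pm_t\in[0,1/g]$ are nonincreasing in $t$. If $\hat\eta=\eta$, then $E[Y_t^\pm\mid X]=c^\pm(X)S_t$ with $0\le c^\pm\le1/g$.*

*(b) $EY_t(\hat\eta)-\theta_{a,t}$ equals the expectation in the definition of $\beta(\hat\eta)$.*

*(c) $E|Y_t(\hat\eta)-Y_t(\eta)|\lesssim\varepsilon(\hat\eta)$.*

*(d) The plug-in matrix satisfies $E\|\hat\Sigma_a(X)-\Sigma_a(X)\|_{\max}\lesssim\varepsilon(\hat\eta)$.*

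*Proof.* Condition on $X$. Let $\hat H_{i,t}=\mathbf 1(T>\min\{i,t\})\hat S_{i,t}$, which lies in $[0,1]$ and is nonincreasing in $t$. Let $H$ be its version under $\eta$. For $i\le t$,
$$\hat H_{i,t}-\hat H_{i-1,t}=-\hat S_{i,t}\{\mathbf 1(T=i)-\mathbf 1(T\ge i)\hat\lambda_i\}.\tag{6}$$
The difference vanishes for $i>t$. Put $\omega_i=\mathbf 1(C\ge i)/\hat G_{i-1}$ for $i\le m$, and $\omega_{m+1}=0$. Since $\omega_0=1$,
$$Y_t(\hat\eta)=\mathbf 1(T>t)+\sum_{i=0}^m(\omega_i-1)(\hat H_{i,t}-\hat H_{i-1,t})=\sum_{i=0}^m(\omega_i-\omega_{i+1})\hat H_{i,t}.\tag{7}$$
The sequence $\omega$ rises to at most $1/g$ and then drops to zero. Splitting the last coefficients by sign gives (a), because $T\perp C$ and $EH_{i,t}=S_t$. Taking expectations in the middle expression gives (b).

For (c) and (d), let $u=\max_t|\hat S_t-S_t|$. For $i\le t$,
$$S_i|\hat S_{i,t}-S_{i,t}|\le|S_i-\hat S_i|\hat S_{i,t}+|\hat S_t-S_t|\le2u.$$
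By (7), replacing $\hat\lambda$ with $\lambda$ changes $Y_t$ by at most $4u/g$ in $L_1$. Next, for $s\le t$, the entry in (1) equals $\sum_{i\le s}G_{i-1}^{-1}(S_tS_{i,s}-S_tS_{i-1,s})$, and $|\hat S_t\hat S_{i,s}-S_tS_{i,s}|\le3u$. Summation by parts shows that the same replacement changes this entry by at most $6u/g$.

Finally, replacing $\hat G$ with $G$ changes $Y_t$ in $L_1$, and changes the entry, by at most $2g^{-2}\sum_iS_{i-1}\lambda_i|\hat G_{i-1}-G_{i-1}|$. ∎

**Lemma A.2.** *Let $k\ge1$. Let $F_1,\dots,F_n$ be adapted processes on $\mathcal T$, nonincreasing in $t$, with values in $[0,k]$. Suppose that $E[F_r(t)\mid\mathcal F_{r-1}]=\mu(t)\le1$ is nonrandom. Then $\mathbb Z=n^{-1/2}\sum_r(F_r-\mu)$ satisfies*
$$\Big\|\max_{|\mu(s)-\mu(t)|\le\delta}|\mathbb Z(s)-\mathbb Z(t)|\Big\|_{L_4}\lesssim k(\delta^{1/4}+n^{-1/4}).$$

*Proof.* Reindex by $v=\mu(t)$. This is possible because $\mu(s)=\mu(t)$ forces $F_r(s)=F_r(t)$ almost surely. Interpolate linearly from $F_r=0$ at $v=0$, and continue with slope one beyond $\mu(0)$. Then $F_r$ is nondecreasing on $[0,1]$, bounded by $k+1$, and has conditional mean $v$.

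By Rosenthal's inequality, an increment of $\mathbb Z$ over an interval of length $u\ge1/n$ has fourth moment $\lesssim k^2u^2+k^3u/n\lesssim k^4u^2$. Let $\kappa_j$ be the largest absolute increment over the $2^j$ dyadic intervals of length $2^{-j}$. Then $\|\kappa_j\|_{L_4}\lesssim k2^{-j/4}$ whenever $2^j\le n$.

Take $2^{j_1}\in(n/2,n]$. By monotonicity, $\mathbb Z$ varies by at most $\kappa_{j_1}+2/\sqrt n$ within an interval of level $j_1$. Chaining up to level $j_1$ from the level with $2^{-j}\asymp\max\{\delta,1/n\}$ proves the claim. ∎

Let $\Sigma_u$ be (1) under uniform randomization, and define
$$\operatorname{osc}_\delta(z)=\max\{|z_{a,s}-z_{a,t}|:|\theta_{a,s}-\theta_{a,t}|\le\delta\}.$$
A *$\delta$-grid* is a partition of $\mathcal T$, with one representative per group, such that every $\theta_{a,\cdot}$ varies by at most $\delta$ on each group. Grouping by $\lfloor\sum_a\theta_{a,t}/\delta\rfloor$ gives one with at most $K/\delta+1$ groups. We use $c$ and $\uparrow$ for any such grid.

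Let $\mathsf w(\Sigma,\Sigma')$ be the infimum of $(E\|Z_\Sigma-Z_{\Sigma'}\|_\infty^2)^{1/2}$ over all couplings. Comparing two $d\times d$ covariances with $\Gamma+\|\Gamma-\Gamma'\|_{\rm op}I$ gives
$$\mathsf w(\Gamma^\uparrow,\Gamma'^\uparrow)\lesssim d\,\|\Gamma-\Gamma'\|_{\max}^{1/2}.\tag{8}$$

**Lemma A.3.**

*(a) For predictable policies $\pi_r\ge1/k$, the oracle sum $\mathbb Z^0=n^{-1/2}\sum_r\{\phi_r(\pi_r,\eta)-\theta\}$ satisfies $\|\operatorname{osc}_\delta(\mathbb Z^0)\|_{L_2}\lesssim k(\delta^{1/4}+n^{-1/4})$.*

*(b) If $0\preceq\Gamma\preceq k\Sigma_u$, then $\|\operatorname{osc}_\delta(Z_\Gamma)\|_{L_2}\lesssim\sqrt k\,\delta^{1/4}$ and $\mathsf w(\Gamma,0)\lesssim\sqrt k$. This applies to $\Gamma=\Sigma(\pi)$ for weights $\pi\ge1/k$. In particular, $\Phi^\star\lesssim1$.*

*(c) If $\mathsf w=\mathsf w(\Sigma,\Sigma')\le(1-p)/2$, then $\Phi(\Sigma)-\Phi(\Sigma')\lesssim\{1+\Phi(\Sigma')\}\sqrt{\mathsf w}$.*

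*(d) For $k\ge2K^2$ and every policy $\pi$, we have $[\pi]_k\ge1/k$ and $\Sigma([\pi]_k)\preceq\Sigma(\pi+1/k)+(2K^2/k)\Sigma_u$.*

*Proof.* (a) Use the filtration that includes the latent times of past patients. With $\rho=\mathbf 1(A=a)/\pi_a(X)$,
$$\phi_{a,t}(\pi,\hat\eta)=(\hat S_t+\rho Y_t^+)-\rho(Y_t^-+\hat S_t).\tag{9}$$
Both terms are nonnegative, nonincreasing in $t$, and $\lesssim k$. Their conditional means are $\lesssim1$ and do not depend on the policy. For $\hat\eta=\eta$, the increments of these means are $\lesssim|\theta_{a,s}-\theta_{a,t}|$ by Lemma A.1(a). Apply Lemma A.2 after rescaling by a constant.

(b) Apply (a) under uniform randomization and let $n\to\infty$. The central limit theorem and Fatou's lemma give the oscillation bound for $\Sigma_u$. Anderson's inequality gives it for $\Gamma$. For the second bound, use $\|z\|_\infty\le\operatorname{osc}_1(z)+\max_a|z_{a,0}|$.

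(c) The first two criteria are 1-Lipschitz in $\mathsf w$. For band width, Markov's inequality gives $q_p(\Sigma)\le q_{p+\mathsf w}(\Sigma')+\sqrt{\mathsf w}$. Now apply (5).

(d) The reduced entry is at least $1/K$ before the subtraction and at least $1/(2K)$ after it. Its reciprocal therefore grows by at most $2K^3/k$. ∎

**Lemma A.4.** *Let $\xi_1,\dots,\xi_n$ be martingale differences in $\mathbb R^d$ with conditional covariances $V_r$. Let $\Sigma\succeq0$ be fixed, and let $f:\mathbb R^d\to[0,1]$ be 1-Lipschitz for the Euclidean norm. For $\gamma>0$,*
$$\Big|Ef\Big(\sum_r\xi_r\Big)-Ef(Z_\Sigma)\Big|\lesssim\Big(d\sum_rE|\xi_r|^3\Big)^{1/3}+\sqrt{d\gamma}+P\Big(\Big\|\sum_rV_r-\Sigma\Big\|_{\rm op}>\gamma\Big).$$

*Proof.* This is Lindeberg's method with a completed variance, as in [22]. Let $\Gamma=\Sigma+\gamma I$, and let $\Omega$ be the event $\|\sum V_r-\Sigma\|_{\rm op}\le\gamma$. Multiply $\xi_r$ by the predictable indicator of $\sum_{s\le r}V_s\preceq\Gamma$. This changes nothing on $\Omega$. For the modified sequence, $\Gamma_r=\Gamma-\sum_{s\le r}V_s$ is predictable and positive semidefinite.

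Put $M_r=\sum_{s\le r}\xi_s$ and $u(x,\Lambda)=Ef(x+Z_{\Lambda+\sigma^2I})$. The third directional derivatives of $u$ in $x$ are $\lesssim\sigma^{-2}$. Given the past, $u(M_{r-1},\Gamma_{r-1})$ is the mean of $u(M_{r-1}+Z_{V_r},\Gamma_r)$. The vectors $Z_{V_r}$ and $\xi_r$ have the same first two conditional moments. The conditional third absolute moment of $Z_{V_r}$ is $\lesssim(\operatorname{tr}V_r)^{3/2}$, which is at most that of $\xi_r$. Taylor's theorem gives
$$|Eu(M_r,\Gamma_r)-Eu(M_{r-1},\Gamma_{r-1})|\lesssim\sigma^{-2}E|\xi_r|^3.$$
Moreover, $|u(0,\Gamma)-Ef(Z_\Sigma)|\le\sigma\sqrt d+\sqrt{d\gamma}$. On $\Omega$ we have $\Gamma_n\preceq2\gamma I$, so $|u(M_n,\Gamma_n)-f(M_n)|\le\sigma\sqrt d+\sqrt{2d\gamma}$. Sum over $r$ and optimize $\sigma$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

We first prove (a). Fix an integer $k\ge2K^2$ and put $\gamma=k^{-6}$. Take a $k^{-3}$-grid with $d\lesssim k^3$ coordinates.

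Partition the covariate space into strata $\mathcal X_l$, with probabilities $p_l$, on which every $\Sigma_a(x)^c$ varies by at most $\gamma$ in operator norm. Discard null strata. Since the entries are bounded, the number of strata can be kept below an integer $L$ that depends only on $k,K,g$.

**Step 1: A submodel.** For each arm, define
$$s_t=-\sum_{i\le t}\frac{S_{i,t}}{G_{i-1}}\{\mathbf 1(T=i)-\mathbf 1(T\ge i)\lambda_i\},$$
and place $s$ in the block of that arm. Then $|s_t|\le2/g$. The terms in braces are martingale differences in $i$, with variances $S_i\lambda_i$ given $X$. Together with (6) and independent censoring, this gives
$$E[s\mid X]=0,\qquad E[s_t\mid X,\tilde T,\Delta]=U_t(\eta),\qquad E[\mathbf 1(T>t)s_{t'}\mid X]=\Sigma_a(X)_{(a,t),(a,t')}.\tag{10}$$

Let $j$ range over $0$ and the pairs $(l,a)$, and let $h=(h_j)$ with $h_j\in\mathbb R^d$. Put $b(X)=(S_t(X,a))_{a,t}-\theta$. Define $Q_h$ by multiplying the law of $X$ by $1+h_0^\top b^c/\sqrt R$, and the law of $T(a)$ given $X=x\in\mathcal X_l$ by $1+h_{l,a}^\top s^c/\sqrt R$. Censoring is unchanged.

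For $|h|\le M'$ and large $R$, we have $Q_h\in\mathcal Q_R(M)$ with $M\lesssim\sqrt d\,M'$. The dimension of $h$ is bounded in $R$. In Steps 1 to 4, terms that vanish with $R$ do so uniformly over $|h|\le M'$, for fixed $k$ and $M'$.

Let $V_0=B$ and $V_{l,a}=E[\mathbf 1(X\in\mathcal X_l)\Sigma_a(X)]$. Write $V^{\bullet c}$ for the submatrix with all rows and the coarse columns. By (10), in the supremum norm,
$$\sqrt R\{\theta(Q_h)-\theta(P)\}=Dh+O(R^{-1/2}),\qquad Dh=\sum_jV_j^{\bullet c}h_j.\tag{11}$$

**Step 2: The likelihood.** The assignment rule cancels from the likelihood ratio. By (10), this ratio is
$$L_h=\prod_{r=1}^{2R}(1+h^\top\xi_r).$$
For $r\le R$, the vector $\xi_r$ equals $b(X_r)^c/\sqrt R$ in block $0$, and $\xi_{R+r}$ equals patient $r$'s $U^c/\sqrt R$ in the block of that patient's stratum and arm. All other blocks are zero. Reveal the seed first, then all covariates, then the outcomes in order. Under $P$, the $\xi_r$ are martingale differences of size $O(R^{-1/2})$.

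Let $\mathcal I_1=\sum\xi_r\xi_r^\top$ and $\mathcal I_2=\sum E[\xi_r\xi_r^\top\mid\text{past}]$. Define
$$\mathcal I=\tfrac13\mathcal I_1+\tfrac23\mathcal I_2,\qquad\tilde L_h=\exp\Big(h^\top\sum_r\xi_r-\tfrac12h^\top\mathcal Ih\Big).$$
We use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [23]. It holds because $\log(1+x+x^2/3)-x+x^2/6$ has derivative $x^3/\{9(1+x+x^2/3)\}$. Applying it to each $h^\top\xi_r$ gives
$$E_P\tilde L_h\le1\quad\text{for all }h.\tag{12}$$

Let $\bar\pi_{l,a}$ be the realized fraction of stratum $l$ assigned to arm $a$, or $1/K$ if the stratum is empty. We regard $\bar\pi$ as a random policy. Let $\hat p_l$ be the empirical frequency of the stratum. The matrix $\mathcal I_2$ is block diagonal. Its block $0$ is $V_0^c$, and its block $(l,a)$ is at most $\hat p_l\bar\pi_{l,a}(V_{l,a}^c/p_l+\gamma I)$.

Let $\Omega$ be the event that $\|\mathcal I_1-\mathcal I_2\|_{\rm op}$ and all $|\hat p_l-p_l|$ are at most $R^{-1/4}$. Chebyshev's inequality gives $P(\Omega)\to1$. Since $E_PL_h^2=O(1)$, also $Q_h(\Omega)\to1$. On $\Omega$, expanding the logarithm gives $L_h\le(1+o(1))\tilde L_h$. Also on $\Omega$, for large $R$,
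$$\mathcal I+(\gamma/L)I\preceq\Lambda:=\operatorname{diag}(w_jV_j^c+c_jI).\tag{13}$$
Here $w_0=1$, $c_0=2\gamma/L$, $w_{l,a}=\bar\pi_{l,a}+1/k$ and $c_{l,a}=\gamma p_l+2\gamma/L$. Note that $\sum_jc_j\lesssim\gamma$.

**Step 3: Comparison with a fixed policy.** Consider
$$\Xi=\Sigma(\bar\pi+1/k)-D\Lambda^{-1}D^\top=\sum_j\Big\{\frac{V_j}{w_j}-V_j^{\bullet c}(w_jV_j^c+c_jI)^{-1}(V_j^{\bullet c})^\top\Big\}.$$
Summand $j$ is the covariance of $Z\sim\mathcal N(0,V_j/w_j)$ given $w_jZ^c+\sqrt{c_j}Z'$, where $Z'$ is an independent standard normal vector. Hence $0\preceq\Xi\preceq k\Sigma_u$.

The coarse block of summand $j$ has eigenvalues $x/w_j-x^2/(w_jx+c_j)\le c_j/w_j^2$, where $x$ ranges over the eigenvalues of $V_j^c$. Thus $\operatorname{tr}\Xi^c\lesssim dk^2\gamma\lesssim1/k$. Lemma A.3(b) gives
$$E\|Z_\Xi\|_\infty\le(\operatorname{tr}\Xi^c)^{1/2}+E\operatorname{osc}_{k^{-3}}(Z_\Xi)\lesssim k^{-1/4}.$$
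Now use the Lipschitz property of $\ell$ and Lemma A.3(b,d). For some $\kappa$ depending only on $K$ and $g$, and for every realization of $\bar\pi$,
$$\Phi(D\Lambda^{-1}D^\top)\ge\Phi(\Sigma([\bar\pi]_k))-\kappa k^{-1/4}\ge\Phi^\star-\kappa k^{-1/4}.\tag{14}$$

**Step 4: Averaging over $h$.** Let $\varphi$ be the density of $\mathcal N(0,(L/\gamma)I)$, and let $N=\int\tilde L_h\varphi(h)\,dh$. By (12), $E_PN\le1$. As a function of $h$, $\tilde L_h\varphi(h)/N$ is a Gaussian density with precision $\mathcal I+(\gamma/L)I$.

Put $f=1-\ell$. On $\Omega$, Anderson's inequality, (13) and (14) give
$$\int f(e_P-Dh)\,\tilde L_h\varphi(h)\,dh\le N(1-\Phi^\star+\kappa k^{-1/4}).$$
Taking expectations and using (11) and Step 2, we obtain
$$\int_{|h|\le M'}E_{Q_h}f(e_{Q_h})\,\varphi(h)\,dh\le1-\Phi^\star+\kappa k^{-1/4}+o(1).$$
Therefore
$$\sup_{|h|\le M'}E_{Q_h}\ell(e_{Q_h})\ge\Phi^\star-\kappa k^{-1/4}-\int_{|h|>M'}\varphi-o(1).$$
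Let $R$, then $M'$, then $k$ tend to infinity. This proves (a).

**Part (b).** Integrating (5) with $u=1/2$ shows that $E\nu(Z)^4\lesssim\{E\nu(Z)^2\}^2$ for centered Gaussian $Z$. For any $\pi\in\Pi$, scale $Z_{\Sigma(\pi)}$ down until its root mean square equals $\Phi^\star\lesssim1$. Since $\min\{x,y\}\ge x-x^2/y$,
$$E\min\{\nu(Z_{\Sigma(\pi)})^2,y\}\ge(\Phi^\star)^2-O(1/y)$$
uniformly in $\pi$. Apply (a) to $\ell=\min\{\nu^2,y\}/(2y)$ with $y\ge1$, and let $y\to\infty$.

**Part (c).** We may assume $\zeta\le1$ and $\Phi^\star\ge\zeta$. For $\pi\in\Pi$, let $p'=P\{\nu(Z_{\Sigma(\pi)})\le\Phi^\star-\zeta/2\}$, so that $0<p'<p$. By (5),
$$\Phi^\star\le(z_p/z_{p'})(\Phi^\star-\zeta/2).$$
Since $\Phi^\star\lesssim1$, we get $p'\le p-\kappa'$ for some $\kappa'>0$ that does not depend on $\pi$ or $R$.

Apply (a) to $\ell=\min\{\zeta/2,(\nu-\Phi^\star+\zeta)_+\}$. Its Gaussian risk is at least $(\zeta/2)(1-p+\kappa')$ under every policy, and $\ell\le(\zeta/2)\mathbf 1\{\nu>\Phi^\star-\zeta\}$. The claim follows. ∎

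### B.2 Proof of Proposition 4.2

For positive $y_a$, we have $(\sum_a\sqrt{y_a})^2=\min_u\sum_ay_a/u_a$, the minimum being over probability vectors $u$. Hence $\Psi$ is concave. Choosing $u=\pi(X)$ gives
$$\Psi(W)\le Kk-\frac\gamma2\|W\|_F^2.$$
Since $\Psi(0)\ge0$, a maximizer exists and obeys the norm bound.

The gradient of $\Psi$ is $\Sigma(\pi^W)-\Sigma(\pi)-\gamma W$. At the maximizer, its inner product with every $vv^\top$ is nonpositive. Hence $\Sigma(\pi^W)\preceq\Sigma(\pi)+\gamma W$, and $\gamma W\preceq\sqrt{2Kk\gamma}\,I$. The argument applies unchanged to submatrices. ∎

### B.3 Proof of Proposition 4.3

Let $F(\pi,q)=P\{\nu(Z_{\Sigma(\pi)})\le q\}$ and $\pi^s=(1-s)\pi^0+s\pi^1$. We claim that, for $q_0,q_1>0$ and $s\in[0,1]$,
$$F(\pi^s,q_0^{1-s}q_1^s)\ge F(\pi^0,q_0)^{1-s}F(\pi^1,q_1)^s.\tag{15}$$

First let $\pi^0,\pi^1$ be positive weights that are constant on the cells of a finite partition. For such weights, $\Sigma(\pi)=\sum_jV_j/w_j$, with $V_j$ as in Appendix B.1. Here $w_0=1$, and the other $w_j$ are the values of $\pi$. The set
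$$\mathcal K=\Big\{(z_j)_j:\nu\Big(\sum_jV_j^{1/2}z_j\Big)\le1\Big\}$$
is closed, convex and symmetric. Moreover, $F(\pi,q)$ is the standard Gaussian measure of $\operatorname{diag}(q\sqrt{w_j}\,I)\,\mathcal K$.

By the (B)-theorem, $F$ is log-concave in $(\log q,\log w)$. This proves (15) with the geometric mean of $\pi^0$ and $\pi^1$ in place of $\pi^s$. The arithmetic mean is larger, so Anderson's inequality gives (15).

For general $\pi^0,\pi^1\in\Pi$, round both upward to finitely valued weights, within a factor $1+\delta$. Monotonicity gives (15) with the radius on the left multiplied by $\sqrt{1+\delta}$. Let $\delta\downarrow0$. Taking $q_i\downarrow q_p(\Sigma(\pi^i))$ in (15) proves log-convexity.

Under the additional assumptions, $F(\pi',\cdot)$ is continuous and strictly increasing for every $\pi'\in\Pi$. So $\pi$ is optimal exactly when it maximizes $\log F(\cdot,q)$ at $q=q_p(\Sigma(\pi))$. This function is concave by (15).

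Differentiating the Gaussian density shows that the gradient of $\log F$ in $\Sigma$ is $-W_\pi/2$. The derivative along a bounded direction $v$ with $\sum_av_a(x)=0$ is therefore
$$\tfrac12\sum_aE\big[\langle W_\pi,\Sigma_a(X)\rangle\,v_a(X)/\pi_a(X)^2\big].$$
Both $v$ and $-v$ are feasible directions. The derivative vanishes for all such $v$ exactly under the stated condition. ∎

### B.4 Proof of Theorem 6.1

Condition on $\mathcal H_{R_0}$. We may assume $k^2/\sqrt n\le\delta$, since otherwise $P(\mathcal E>\delta)=1$. Then $kn^{-1/4}\le\sqrt\delta$. Let $J=\lceil\delta^{-4/15}\rceil$.

Put $D_r=\phi_r(\pi_r,\hat\eta_e)-\phi_r(\pi_r,\eta)$. Let $\mathbb Z_e$ be the sum of the conditionally centered $D_r$ over epoch $e$, divided by $\sqrt{n_e}$. By Lemma A.1(b),
$$\sqrt n(\hat\theta-\theta)=\mathbb Z^0+\mathbb Z^1+\text{bias},\qquad\mathbb Z^1=\sum_e\sqrt{n_e/n}\,\mathbb Z_e,\qquad\|\text{bias}\|_\infty\le\bar\beta.$$
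The bias contributes at most $E\min\{\bar\beta,1\}$.

**Step 1: The remainder.** Delete epoch $e$ from $\mathbb Z^1$ if $k\sum_{e'\le e}\sqrt{n_{e'}/n}\,\varepsilon(\hat\eta_{e'})>\delta$. This is decided before the epoch starts, and it changes nothing on $\{\mathcal E\le\delta\}$.

By Lemma A.1(a,c), each coordinate of $D_r$ has conditional second moment $\lesssim k\varepsilon(\hat\eta_e)$. Orthogonality of martingale differences gives
$$E\|\mathbb Z^1\|_\infty\lesssim\sqrt{(m+1)\delta}.$$
This uses only the average of $\varepsilon$ over rounds. It therefore holds for any refit schedule, if rounds are deleted according to the partial sums of that average.

For the grid-free bound, condition on the start of epoch $e$. By (9), each arm of $D_r$ is a signed sum of four monotone processes. Their conditional mean functions stay fixed during the epoch. Partition $\mathcal T$ into $O(J)$ groups on which these means vary by at most $1/J$. Use the second moment bound at one point of each group, and Lemma A.2 within groups. This gives
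$$E\big[\|\mathbb Z_e\|_\infty\mid\text{start of epoch }e\big]\lesssim\sqrt{Jk\,\varepsilon(\hat\eta_e)}+k(J^{-1/4}+n_e^{-1/4}).$$
Doubling implies $\sum_e\sqrt{n_e/n}\lesssim1$ and $\sum_en_e^{1/4}\lesssim n^{1/4}$. By the Cauchy–Schwarz inequality over the retained epochs,
$$E\|\mathbb Z^1\|_\infty\lesssim\sqrt{J\delta}+kJ^{-1/4}.$$

**Step 2: The oracle term.** Restrict $\mathbb Z^0$ to any $d$ coordinates. Its increments satisfy $\sum_rE|\xi_r|^3\lesssim d^{3/2}k^2/\sqrt n\le d^{3/2}\delta$. Their conditional covariances sum to the restriction of $n^{-1}\sum_r\Sigma(\pi_r)$. Lemma A.4 with $\gamma=d\delta$ bounds the distance to the restricted Gaussian by a constant times
$$d\delta^{1/3}+P(\mathcal E>\delta).$$
Taking all $K(m+1)$ coordinates proves the first bound.

For the second, take a $J^{-1}$-grid, so that $d\lesssim J$. By Lemma A.3(a,b), replacing $\mathbb Z^0$ and $Z_{\Sigma(\pi)}$ with their step-function versions costs $\lesssim kJ^{-1/4}+\sqrt\delta$. Apart from the bias and $P(\mathcal E>\delta)$, the total error is
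$$\lesssim J\delta^{1/3}+kJ^{-1/4}\lesssim k\delta^{1/15}.$$
Averaging over $\mathcal H_{R_0}$ completes the proof. ∎

### B.5 Proof of Theorem 6.2

Steps 1 to 4 take place under $P$. By Lemma A.3(b–d), there are nonrandom policies $\pi^\circ\ge1/k$ with $\Phi(\Sigma(\pi^\circ))=\Phi^\star+o(1)$.

**Step 1: The estimated grid.** Let $F(t)=P(\tilde T\le t,\Delta=1)$ under uniform randomization. For $s<t$ and each arm,
$$F(t)-F(s)\ge(g/K)(\theta_{a,s}-\theta_{a,t}).$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\tilde F-F\|_\infty=O_p(R_0^{-1/2})=o_p(k^{-3})$. So, with probability tending to one, Section 5.1 produces an $O(k^{-3})$-grid. On that event, Lemma A.3(b) yields
$$\sup_{\pi\ge1/k}\mathsf w\big(\Sigma(\pi),\Sigma(\pi)^{c\uparrow}\big)\lesssim k^{-1/4}.\tag{16}$$

**Step 2: Uniform estimation of the covariance.** Condition on the first $R_0/2$ patients, which fixes the grid and $\tilde\eta$. Let $\mathcal P$ contain $\pi^\circ$ and all fitted rules $\pi^W$ with $W\succeq0$ and $\|W\|_F\le\sqrt{2Kk^3}$.

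The quantities under the square roots in (2) lie between $1$ and $k^{O(1)}$. Hence $1/\pi_a^W(x)$ is bounded by $k^{O(1)}$ and is $k^{O(1)}$-Lipschitz in $W$. The set of these $W$ has an $R_0^{-1/2}$-net whose logarithmic size is $k^{O(1)}\log R_0$. Hoeffding's inequality on the net, together with Lemma A.1(d), gives
$$\sup_{\pi\in\mathcal P}\|\tilde\Sigma(\pi)-\Sigma(\pi)^c\|_{\max}\le k^{O(1)}\{\varepsilon(\tilde\eta)+O_p(R_0^{-1/3})\}.$$
The term $B$ is covered because it involves only first and second moments of the bounded functions $\tilde S_t$. By (4) and (8),
$$\sup_{\pi\in\mathcal P}\mathsf w\big(\tilde\Sigma(\pi)^\uparrow,\Sigma(\pi)^{c\uparrow}\big)=o_p(1).\tag{17}$$

**Step 3: The learned policy.** Write $\Sigma\sqsubseteq\Sigma'$ if $\Sigma\preceq\Sigma''$ for some $\Sigma''$ with $\mathsf w(\Sigma'',\Sigma')=o_p(1)$. If also $\Phi(\Sigma')=O_p(1)$, Lemma A.3(c) gives $\Phi(\Sigma)\le\Phi(\Sigma')+o_p(1)$.

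By (17) and (16),
$$\tilde\Sigma(\pi^\circ)^\uparrow\sqsubseteq\Sigma(\pi^\circ)^{c\uparrow}\sqsubseteq\Sigma(\pi^\circ).$$
The choice of $\tilde\pi$ therefore implies $\hat\Phi\le\Phi^\star+o_p(1)$. Next, (16), Lemma A.3(d), (17) and Proposition 4.2 give, in this order,
$$\Sigma(\hat\pi)\sqsubseteq\Sigma(\hat\pi)^{c\uparrow}\sqsubseteq\Sigma(\pi^{\hat W})^{c\uparrow}\sqsubseteq\tilde\Sigma(\pi^{\hat W})^\uparrow\sqsubseteq\tilde\Sigma(\tilde\pi)^\uparrow.$$
In the last relation, the added noise has covariance $\sqrt{2K/k}\,I_d$. Its mean squared supremum norm is $\lesssim k^{-1/2}\log(2d)\to0$. Altogether,
$$\Phi^\star\le\Phi(\Sigma(\hat\pi))\le\hat\Phi+o_p(1)\le\Phi^\star+o_p(1).\tag{18}$$

**Step 4: The estimator.** Apply Theorem 6.1 with $\pi_r=\pi=\hat\pi$ and $\delta=k^{-30}$. Its right side tends to zero. By Lemma A.3(b), $\|\sqrt n(\hat\theta-\theta)\|_\infty=O_p(\sqrt k)$. Replacing $\sqrt n$ with $\sqrt R$ thus changes this vector by $O_p(\sqrt kR_0/R)=o_p(1)$.

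Hence the conditional law of $e_P$ is within $o_p(1)$ of $\mathcal N(0,\Sigma(\hat\pi))$ in $d_{\rm BL}$. Parts (a) and (b) follow from (18). For (c), use a Lipschitz function between the indicators of $\{\nu\le\hat\Phi+\zeta/2\}$ and $\{\nu\le\hat\Phi+\zeta\}$. By (18), the smaller set has Gaussian probability at least $p$, with probability tending to one.

**Step 5: Local alternatives.** Take any sequence $Q\in\mathcal Q_R(M)$. The likelihood ratio of the experiment has second moment at most $(1+M^2/R)^{2R}$. So any quantity that is $o_p(1)$ under $P$ is also $o_p(1)$ under $Q$.

The density ratio bounds give $\varepsilon_Q\le2\varepsilon_P+O(R^{-1/2})$ for large $R$, where the subscript names the law that defines the error. Because $Q$ and $P$ share $G$, Lemma A.1(b) shows that $Y_t(\eta_P)$ is unbiased under both. Under either law, the bias of $Y_t(\hat\eta)$ is therefore the mean of $Y_t(\hat\eta)-Y_t(\eta_P)$. Lemma A.1(c) then gives
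$$\beta_Q\le\beta_P+O(R^{-1/2})\,\varepsilon_P.$$
Thus $\bar\beta_Q\le\bar\beta_P+O(\bar\varepsilon_P)$, and the hypotheses of the theorem hold under $Q$. Steps 1 to 4 give the conclusions with $\Phi^\star(Q)$ in place of $\Phi^\star$.

Finally, Lemma A.1(d) and the density ratio bounds give $\|\Sigma_Q(\pi)-\Sigma_P(\pi)\|_{\max}=O(k/\sqrt R)$ for all $\pi\ge1/k$. A $k^{-3}$-grid for $P$ is an $O(k^{-3})$-grid for $Q$. By (8) and Lemma A.3(b), $\mathsf w(\Sigma_Q(\pi),\Sigma_P(\pi))\to0$ uniformly over these policies. Lemma A.3(c,d) now yields $\Phi^\star(Q)=\Phi^\star+o(1)$. Since the sequence $Q$ was arbitrary, the conclusions are uniform over $\mathcal Q_R(M)$. ∎
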